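\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\C}{\mathsf C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Capacity Pre-Log of Multipath Channels with Rectangular Pulses
and Wiener Phase Noise at Both Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time channel is considered in which finitely many known paths lie
between two oscillators with independent Wiener phase noise. The input uses
rectangular pulses under an average power constraint. The oversampling factor of
an integrate-and-dump receiver grows as $\SNR^\alpha$ with $\alpha\ge1/2$. If the
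delays are rational multiples of the symbol time and lie on the sampling grid,
the capacity pre-log is shown to be exactly $3/4$ for every number of paths
other than two. For two paths, with any delay and any nonzero gains, the pre-log
lies between $1/2$ and $0.73$.
\end{abstract}

\section{Introduction}

A carrier-modulated signal picks up phase noise twice, once in the transmitter
and once in the receiver. On a frequency-flat link the two phases add, and one
process describes both. On a frequency-selective link they cannot be merged,
because filtering does not commute with a time-varying rotation. Echoes turn
transmitter phase noise into amplitude noise~\cite{Gimlett}, and an equalizer
that inverts the link does the same to receiver phase noise~\cite{Shieh}.

Much is known about the flat link at high signal-to-noise ratio (SNR). The
symbol-rate model has pre-log $1/2$~\cite{Lapidoth}. Ghozlan and
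Kramer~\cite{Ghozlan} found that oversampling gives at least $3/4$ in a model
that omits the fading of filtered phase noise, and Barletta and Rini~\cite{Rini}
gave a matching converse for that model. Barletta and Kramer~\cite{BK} kept the
fading. With rectangular pulses and $\SNR^\alpha$ samples per symbol they obtained
the pre-log
\begin{equation}\label{eq:curve}
 \min\{2\alpha,\ (1+\alpha)/2,\ 3/4\}.
\end{equation}
These results rely on the fact that phase noise leaves the envelope of the
received waveform intact.

Less is known when a linear system separates the oscillators. Yang and
Shamai~\cite{Yang} bounded the pre-log of discrete-time multi-antenna channels
with phase noise on both sides. Their lower bound, like ours, rests on having
more received magnitudes than unknown transmit phases. J\"ager and
Kramer~\cite{Jager} computed achievable rates for discrete-time intersymbol
interference followed by one phase noise process. We know of no earlier pre-log
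result for a frequency-selective waveform channel with two noisy oscillators.

This paper asks whether the pre-log $3/4$ survives on such a channel. We keep the
rectangular pulses and the receiver of~\cite{BK}, and insert finitely many known
paths between the oscillators. Suppose the delays are rational multiples of the
symbol time and lie on the sampling grid. We show that all of~\eqref{eq:curve} is
then achievable with \emph{three or more} paths, whatever their nonzero gains,
and that $3/4$ cannot be exceeded. With \emph{two} paths, at any delay, no code
and no receiver exceeds $0.73$. So one echo, however weak, lowers the pre-log,
and for rational delays a second echo restores it. The results are collected in
Theorem~\ref{th:main}.

\emph{Notation:} We write $j=\sqrt{-1}$, and $x^\star$ for the conjugate of $x$.
Expectation, mutual information and relative entropy are $\Exp$,
$I(\cdot\,;\cdot)$ and $\mathsf D(\cdot\|\cdot)$. A random quantity is
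$O_2(\epsilon)$ if its root mean square is $O(\epsilon)$. Implied constants never
depend on the SNR. The norm $\|\cdot\|$ is that of ${\cal L}^2[0,T]$, and a dot
denotes a time derivative.

\section{System model}

The channel has $K+1$ paths, with known complex gains $h_l\ne0$ and known delays
$0=\tau_0<\tau_1<\dots<\tau_K$. Its output is
\begin{equation}\label{eq:model}
 Y(t)=e^{j\Theta_R(t)}\sum_{l=0}^K h_l\,X(t-\tau_l)\,e^{j\Theta_T(t-\tau_l)}+W(t),
 \qquad 0\le t\le T .
\end{equation}
The noise $W$ is white, circularly symmetric and Gaussian, with unit spectral
density. The phases $\Theta_T$ and $\Theta_R$ are Wiener processes with variances
$\gamma_T^2>0$ and $\gamma_R^2>0$ per unit time, and with initial values uniform
on the circle. The processes $X,\Theta_T,\Theta_R,W$ are independent. The case
$K=0$ is the channel of~\cite{BK}.

\subsection{Signals}

The symbol time is $1$. We set $X(t)=X_k$ on $[k-1,k)$ for $k=1,\dots,M$, and
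$X(t)=0$ elsewhere. The observation time is $T=M+\lceil\tau_K\rceil$. The power
constraint is $\frac1M\sum_k\Exp|X_k|^2\le P$, so that $\SNR=P$.

If the delays are rational, we fix a positive integer $q$ such that all
$n_l=q\tau_l$ are integers, and write $n=n_K$. Otherwise we set $q=1$. Path $l$ is
\emph{isolated} if $\tau_l-\tau_{l'}$ is not an integer for any $l'\ne l$.

\subsection{Receiver}

The receiver takes $L=q\lceil P^\alpha\rceil$ samples per symbol, where
$\alpha>0$. Let $\Delta=1/L$ and
\begin{equation}
 \bar Y(t,d)=\frac1{d\sqrt P}\int_t^{t+d}Y(s)\diff s .
\end{equation}
The samples are $\bar Y(t,\Delta)$ for $t\in\Delta\mathbb Z\cap[0,T)$. By adding
samples, the receiver can form $\bar Y(t,d)$ for any \emph{window} $[t,t+d)$ with
endpoints in $\Delta\mathbb Z$. The additive noise in $\bar Y(t,d)$ has variance
$1/(Pd)$. With ${\bf Y}$ the vector of samples, define
\begin{equation}
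 \C(P)=\limsup_{M\to\infty}\frac1M\sup I(X_1^M;{\bf Y}),\qquad
 \underline\Pi=\liminf_{P\to\infty}\frac{\C(P)}{\ln P},\qquad
 \overline\Pi=\limsup_{P\to\infty}\frac{\C(P)}{\ln P},
\end{equation}
where the supremum is over input laws that meet the power constraint. Our lower
bounds also hold with $\liminf$ over $M$.

\section{Lower bound on capacity}\label{sec:lower}

The transmitter sends independent bursts of $N$ symbols
$X_k=\sqrt P\,a_ke^{j\varphi_k}$, each followed by $\lceil\tau_K\rceil$ zeros. The
phases are uniform on the circle. The amplitudes with index in a set
$\cD\subseteq\{1,\dots,N\}$ are uniform on $[1/2,1]$, and the others are constants
in that interval. All these variables are independent. Bursts do not overlap at
the output, and each sees the same channel law. Hence
\begin{equation}\label{eq:burst}
 \C(P)\ge I_N/(N+\lceil\tau_K\rceil),
\end{equation}
where $I_N$ is the mutual information between one burst and its samples.

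Let $\beta=\min\{\alpha,1/2\}$. The basic window length is $\delta=\Delta$ if
$\alpha\le1/2$. Otherwise $\delta$ is a multiple of $\Delta$ of order $P^{-1/2}$.
In both cases $\delta$ is of order $P^{-\beta}$, and
\begin{equation}\label{eq:delta}
 1/(P\delta)=O(P^{-1/2}),\qquad P^{-1/2}=O(\delta).
\end{equation}

Say that a vector is \emph{listed to accuracy $\epsilon$ with $\Lambda$
candidates} if the following holds for every $\kappa>0$ and all large $P$. The
receiver can compute $O(\Lambda)$ vectors such that, with probability at least
$1-\kappa$, one of them is within $O(\epsilon)$ of the true vector. In this section
constants may depend on the channel, $N$ and $\kappa$.

Suppose the amplitudes are listed to accuracy $\epsilon$ with $O(1)$ candidates,
and the phases to accuracy $\sqrt\delta$ with $\Lambda$ candidates. Quantize them
into equiprobable cells with sides of these orders. Fano's inequality for lists
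gives
\begin{equation}\label{eq:fano}
 I_N\ge(1-\kappa)\Big(|\cD|\ln\frac1\epsilon+\frac N2\ln\frac1\delta\Big)
 -\ln\Lambda-O(1).
\end{equation}

We use one more fact. Restrict $e^{j\Theta_T}$ and $e^{j\Theta_R}$ to finitely many
fixed, disjoint, closed intervals. Under the \emph{decoupled law} these pieces are
independent Wiener processes on the circle with uniform starting points. The true
law has a bounded density with respect to the decoupled law, namely a product of
wrapped Gaussian kernels, one for each gap. So it suffices to prove $O_2$
estimates under the decoupled law.

\subsection{Amplitude Modulation}\label{sec:amp}

Let the delays be rational and $K\ne1$. Divide time into \emph{chips} of length
$1/q$, so that a burst has $D=Nq$ chips. At offset $s$ in chip $p$, the transmitted
waveform divided by $\sqrt P$ is
\begin{equation}
 u_p=b_pe^{j\theta_p},\qquad b_p=a_{\lceil p/q\rceil},\qquad
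 \theta_p=\theta_p(s)=\varphi_{\lceil p/q\rceil}+\Theta_T\big((p-1)/q+s\big).
\end{equation}
Set $u_p=0$ outside $1\le p\le D$. At offset $s$ in chip $i$, the noiseless output
has magnitude $\sqrt P|z_i|$, where
\begin{equation}\label{eq:z}
 z_i=\sum_{l=0}^Kh_lu_{i-n_l},\qquad i=1,\dots,D+n .
\end{equation}
As $s$ varies, the vector $(|z_i|^2)_i$ moves randomly on a set that depends only
on the amplitudes. We first show that this set locally determines all but a
bounded number of them.

Fix $b_1,\dots,b_D>0$. Call $\varepsilon\in\mathbb R^D$ \emph{invisible} if, for
almost every $\theta$, there is $\phi\in\mathbb R^D$ such that moving each $u_p$ in
the direction $(\varepsilon_p+j\phi_p)u_p$ leaves every $|z_i|^2$ unchanged to first
order.

\begin{lemma}\label{le:rigid}
If $K\ne1$, the invisible vectors form a space of dimension at most $c_0$, where
$c_0$ depends only on $n$.
\end{lemma}

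For $K=0$ only the zero vector is invisible. The case $K\ge2$ is proved in
Appendix~\ref{app:rigid}. We take $N>c_0$.

\subsubsection{A local inverse}
Let $\Psi_0(a,\theta)=(|z_i|^2)_i$. Let $\rho$ be the largest rank of
$\partial_\theta\Psi_0$ over all $\theta$ and all $a\in(1/2,1)^N$, and let $a^0$ be a
point where it is attained. By analyticity, the rank at $(a^0,\theta)$ is $\rho$
for $\theta$ in a set of full measure. For such $\theta$ let
\[
 E(\theta)=\{v\in\mathbb R^N:\ \partial_a\Psi_0(a^0,\theta)\,v\in
 \operatorname{range}\partial_\theta\Psi_0(a^0,\theta)\}.
\]
By Lemma~\ref{le:rigid}, the intersection of all these spaces has dimension at most
$c_0$. It equals the intersection of $N$ of them. Choose $\cD$ with
$|\cD|\ge N-c_0$ so that no nonzero vector of the intersection is supported on
$\cD$. Fix $a_k=a_k^0$ for $k\notin\cD$. From now on $a$ denotes the vector of free
amplitudes.

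For $\omega=(\theta^1,\dots,\theta^N)$, let
$\Psi(a,\omega)=(\Psi_0(a,\theta^\nu))_{\nu=1}^N$. The Jacobian of $\Psi$ has rank at
most $|\cD|+N\rho$, and we have just found a point where equality holds. So
equality holds on an open set of full measure, whose points we call
\emph{regular}. Since $\partial_\omega\Psi$ has rank at most $N\rho$, every kernel
vector at a regular point has zero $a$-component. By the constant rank theorem,
each regular point has a neighborhood and a smooth, compactly supported function
$G$ such that
\begin{equation}\label{eq:inverse}
 \Gamma(a,\omega):=G(\Psi(a,\omega))=a\quad\text{on that neighborhood.}
\end{equation}

Let $s_\nu=\nu/((N+1)q)$ and $\omega(s)=(\theta(s_\nu+s))_{\nu=1}^N$. The pair
$(a,\omega(0))$ has a density, because $\omega(0)$ involves $\Theta_T$ at distinct
times. With probability as close to one as we wish, it therefore lies in a
compact set of regular points. Cover that set by finitely many neighborhoods as
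in~\eqref{eq:inverse}. By continuity of $\Theta_T$, we can then fix
$0<\eta<s_1/2$ so that the following event has probability at least $1-\kappa/2$:
\begin{equation}\label{eq:event}
 \text{one of the neighborhoods contains }
 \big(a,(\theta(s_\nu+t_\nu))_\nu\big)\text{ for all }t_1,\dots,t_N\in[0,2\eta].
\end{equation}
None of these choices depends on $P$.

\subsubsection{Averaging}
Fix one of the functions $G$, and let $d\in\{\delta,2\delta\}$. Round $s_\nu$ up to
$s_\nu'\in\Delta\mathbb Z$. For $0\le m<\lfloor\eta/d\rfloor$, let $V_m$ be the vector
with entries $|\bar Y((i-1)/q+s_\nu'+md,\,d)|^2$, indexed by $i$ and $\nu$. Let
$\hat a(d)$ be the average of $G(V_m)$ over $m$. We analyze it under the decoupled
law for the intervals $(i-1)/q+s_\nu+[0,2\eta]$.

Put $\omega_m=(\theta(s_\nu'+md))_\nu$ and suppress the index $\nu$. An entry of $V_m$
equals
\begin{equation}
 \Big|\sum_lh_lu_{i-n_l}F_{i,l}+\tilde W_i\Big|^2,\qquad
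 F_{i,l}=\frac1d\int_0^de^{j(B_{i-n_l}(s)+B_i'(s))}\diff s .
\end{equation}
Here $u$ is evaluated at $\omega_m$. The processes $B_p$ and $B_i'$ are the increments
of $\Theta_T$ and $\Theta_R$ within the window, and $\tilde W_i$ is circularly
symmetric Gaussian with variance $1/(Pd)$. These quantities are independent of the
\emph{past}, which consists of the input, the pieces of phase noise up to the start
of window $m$, and the additive noise in earlier windows.

Thus $G(V_m)=H(a,\omega_m,F,\tilde W)$ for a smooth $H$. Its derivatives are bounded
for $|F_{i,l}|\le1$, since $G$ has compact support. Expand $H$ around $F=1$,
$\tilde W=0$, and expand the exponential in $F$. This gives
\begin{equation}\label{eq:taylor}
 G(V_m)=\Gamma(a,\omega_m)+\partial_\omega\Gamma(a,\omega_m)\bar B+Q_m+J_m
 +O_2\Big(d^{3/2}+\sqrt d\cdot\frac1{\sqrt{Pd}}+\frac1{Pd}\Big).
\end{equation}
Here $\bar B$ is the window average of $B$, the term $Q_m$ is a homogeneous
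quadratic functional of $(B,B')$, and $J_m$ is linear in $\tilde W$. Their
coefficients are smooth functions of $(a,\omega_m)$. The first-order term has the
stated form because, for constant $B$ and $B'$, we have
$H(a,\omega,F,0)=\Gamma(a,\omega+B)$. By~\eqref{eq:delta}, the remainder is
$O_2(\epsilon)$ with
\begin{equation}\label{eq:eps}
 \epsilon=\delta^{3/2}+P^{-1/2}.
\end{equation}

By Brownian scaling, the mean of $Q_m$ given the past is $d\,\chi(a,\omega_m)$,
where $\chi$ is smooth and does not depend on $d$. The variables
$Q_m-d\chi(a,\omega_m)+J_m$ are martingale differences of size
$O_2(d+(Pd)^{-1/2})$. Their number is of order $1/d$, so their average is
$O_2(\epsilon)$. The average of $\chi(a,\omega_m)$ is $\bar\chi+O_2(\sqrt d)$, where
$\bar\chi=\eta^{-1}\int_0^\eta\chi(a,\omega(s))\diff s$.

On the event~\eqref{eq:event}, and for the corresponding $G$, the first two terms
of~\eqref{eq:taylor} equal $a$ and $0$. There we have
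$\hat a(d)=a+d\bar\chi+O_2(\epsilon)$, and Richardson extrapolation removes the bias:
\begin{equation}\label{eq:rich}
 2\hat a(\delta)-\hat a(2\delta)=a+O_2(\epsilon).
\end{equation}
The receiver evaluates the left side for each $G$. By Chebyshev's inequality, the
amplitudes are listed to accuracy~\eqref{eq:eps} with $O(1)$ candidates.

\subsection{Amplitude Modulation with Arbitrary Delays}\label{sec:qv}

A coarser estimate works for every $K\ge1$ and all delays, with
$\cD=\{1,\dots,N\}$. It measures the quadratic variation of the output, as in the
pre-averaging method of~\cite{Jacod}.

For symbol $k$, fix a closed interval inside $(k-1,\,k-1+\min\{1,\tau_1\})$ on which
every $X(t-\tau_l)$ is constant. Take it shorter than all gaps between delays. Its
translates by the $-\tau_l$ are then disjoint, and we may use the decoupled law.
Let $v_l=h_lX(t-\tau_l)e^{j\Theta_T(t-\tau_l)}/\sqrt P$. For two consecutive windows
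in the interval,
\[
 \bar Y(t+\delta,\delta)-\bar Y(t,\delta)
 =je^{j\Theta_R(t)}\sum_lv_l(\Xi_l+\Xi')+\tilde W+\text{remainder}.
\]
Given the past, $\Xi_l$, $\Xi'$ and $\tilde W$ are independent centered Gaussians
with variances $\frac23\gamma_T^2\delta$, $\frac23\gamma_R^2\delta$ and $2/(P\delta)$.
The remainder has fourth moment $O(\delta^4)$. By~\eqref{eq:delta}, the statistic
\[
 \frac1\delta\big|\bar Y(t+\delta,\delta)-\bar Y(t,\delta)\big|^2
 -\frac23\gamma_R^2|\bar Y(t,\delta)|^2-\frac2{P\delta^2}
\]
has bounded conditional variance and conditional mean
$\frac23\gamma_T^2\sum_l|v_l|^2+O(\sqrt\delta)$. Averaging over disjoint pairs of
windows gives $\sum_l|v_l|^2$ with error $O_2(\sqrt\delta)$. This sum is
$|h_0|^2a_k^2$ plus a known linear combination of $a_1^2,\dots,a_{k-1}^2$. Solving
recursively lists the amplitudes to accuracy $\sqrt\delta$ with one candidate.

\subsection{Phase Modulation}\label{sec:phase}

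As in~\cite{Ghozlan,BK}, the phases are read from windows next to the symbol
transitions. Suppose the amplitudes are listed to accuracy $\sqrt\delta$ with
$O(1)$ candidates. Both preceding subsections provide this.

First let the delays be rational and $K\ge1$, and take $D>n_1$. Let $\theta_p^+$ and
$\theta_p^-$ be the values of $\theta_p(s)$ at the start and the end of chip $p$.
Continuity of $\Theta_T$ gives
\begin{equation}\label{eq:jump}
 \theta^+_{kq+1}-\theta^-_{kq}=\varphi_{k+1}-\varphi_k .
\end{equation}
The squared magnitudes of the first and last windows of length $\delta$ in output
chip $i$ are $|z_i(a,\theta^\pm)|^2+O_2(\sqrt\delta)$. Consider the map
\[
 (a,\theta)\mapsto\big(a,\ \theta_1,\dots,\theta_{n_1},\
 |z_{n_1+1}|^2,\dots,|z_D|^2\big).
\]
Its Jacobian is triangular. For $n_1<i\le D$, the diagonal entry
$\partial|z_i|^2/\partial\theta_i$ is nonzero almost everywhere, because $z_i$ contains
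both $u_i$ and $u_{i-n_1}$. So the map is a local diffeomorphism at almost every
point.

Each pair $(a,\theta^\pm)$ has a density. By the compactness argument used above,
finitely many Lipschitz local inverses suffice, except on an event of arbitrarily
small probability. The receiver tries all of them. It also tries all values of
$\theta_1^\pm,\dots,\theta_{n_1}^\pm$ and $\varphi_1$ on a grid of step $\sqrt\delta$.
By~\eqref{eq:jump}, the phases are listed to accuracy $\sqrt\delta$ with
$\Lambda=\delta^{-n_1-1/2}$ candidates.

Next let path $l$ be isolated, which includes the case $K=0$. At time $k+\tau_l$
only this path changes symbol. The nearest windows on the two sides of that time
have a difference of magnitude
\[
 |h_l|\,\big|a_{k+1}e^{j\varphi_{k+1}}-a_ke^{j\varphi_k}\big|+O_2(\sqrt\delta).
\]
This gives $\cos(\varphi_{k+1}-\varphi_k)$ to accuracy $\sqrt\delta$. Outside an event
of arbitrarily small probability the sines are bounded away from zero, and the
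phase differences follow up to sign. Trying all signs and all grid values of
$\varphi_1$ lists the phases with $\Lambda=\delta^{-1/2}$ candidates.

In both cases the exponent of $\Lambda$ does not depend on $N$. Insert~\eqref{eq:fano}
into~\eqref{eq:burst}, and let $P\to\infty$, $\kappa\to0$ and $N\to\infty$, in this
order. With the amplitude estimate of Section~\ref{sec:amp} we get
\begin{equation}\label{eq:low1}
 \underline\Pi\ge\min\Big\{\frac{3\beta}2,\frac12\Big\}+\frac\beta2
 \qquad\text{for rational delays and }K\ne1.
\end{equation}
With that of Section~\ref{sec:qv}, or from~\eqref{eq:low1} if $K=0$, we get
\begin{equation}\label{eq:low2}
 \underline\Pi\ge\beta\qquad
 \text{if the delays are rational or some path is isolated.}
\end{equation}

\section{Upper bound on capacity}\label{sec:upper}

In this section the receiver observes the whole waveform $Y$, and the delays are
arbitrary. Constants depend only on the channel. In particular, they do not depend
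on $M$ or on the input law.

A genie reveals a variable $\cG$, generated from $X$ and private randomness, that
determines an approximate input $X'$. Then
\begin{equation}\label{eq:genie}
 I(X;Y)\le I(X;\cG)+I(X;Y|\cG)\le I(X;\cG)+\Exp\,\mathsf D(P_X\|P_{X'}),
\end{equation}
where $P_x$ is the law of the output when $x$ is sent. We bound the divergence by
letting the oscillators absorb the approximation error.

Let $S_x[\Theta_T,\Theta_R]$ be the noiseless output in~\eqref{eq:model}. Let $U_T$
and $U_R$ be adapted, absolutely continuous processes that start at zero. Then
\begin{equation}\label{eq:girsanov}
 \mathsf D(P_x\|P_{x'})\le\Exp\Big[\frac{\|\dot U_T\|^2}{2\gamma_T^2}
 +\frac{\|\dot U_R\|^2}{2\gamma_R^2}
 +\big\|S_x[\Theta_T,\Theta_R]-S_{x'}[\Theta_T+U_T,\Theta_R+U_R]\big\|^2\Big].
\end{equation}
To see this, write the output for $x$ as the output for $x'$, with the shifted phases
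and with the difference of the noiseless outputs added to $W$. Then use data
processing and the following consequence of Girsanov's
theorem~\cite[Prop.~1]{Lehec}. If $B$ is a standard vector Wiener process and $U$ is
an adapted drift, the relative entropy of the law of $B+U$ with respect to that of
$B$ is at most $\frac12\Exp\|\dot U\|^2$.

\subsection{Any Number of Paths}\label{sec:any}

Round $\angle X_k$ to a point $\hat\varphi_k$ in a grid of $O(P^{1/4})$ points, with
error at most $P^{-1/4}$. Let the $\xi_k$ be iid uniform on $[-1,1]$ and independent
of everything else. The genie reveals $\hat\varphi_k$ and
\begin{equation}
 A_k'=|X_k|+\sigma_k\xi_k,\qquad 1\le\sigma_k\le\sqrt P ,
\end{equation}
and we set $X_k'=A_k'e^{j\hat\varphi_k}$. On $[k-1,k]$ define the ramp
\[
 U_0(t)=(\angle X_k-\hat\varphi_k)\min\{1,\ \sqrt P(t-k+1),\ \sqrt P(k-t)\},
\]
and let $U_0=0$ outside $[0,M]$. Then $\|\dot U_0\|^2\le2M$.

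Let $X''$ be the input with the phases of $X$, with amplitudes $A_k'$ where
$\sigma_k>1$, and with amplitudes $|X_k|$ where $\sigma_k=1$. The ramps occupy a
fraction $2P^{-1/2}$ of each symbol, so
\begin{equation}\label{eq:ramp}
 \Exp\|X'e^{jU_0}-X''\|^2\le\frac4P\sum_k\Exp|A_k'|^2+2M=O(M).
\end{equation}
For any phase paths, the map from input to noiseless output is linear with norm at
most $\sum_l|h_l|$.

Take all $\sigma_k=1$, so that $X''=X$. With $U_T=U_0$ and $U_R=0$, the divergence
term in~\eqref{eq:genie} is $O(M)$. The phases $\hat\varphi_k$ cost
$\frac14\ln P+O(1)$ nats each. By the Gaussian entropy bound, the $A_k'$ cost
$\frac12\ln P+O(1)$ nats each on average. Therefore
\begin{equation}\label{eq:up1}
 \C(P)\le\tfrac34\ln P+O(1).
\end{equation}

\subsection{Two Paths}\label{sec:two}

Let $K=1$, $\tau=\tau_1$ and $r=P^{1/50}$. Now the oscillators can also absorb
amplitude errors of size $r$, provided both paths are strong.

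Call index $k$ \emph{weak} if $|X_k|<\sqrt P\,r^{-5}$. Call it \emph{flagged} if the
indices $k$, $k\pm\lfloor\tau\rfloor$ and $k\pm\lceil\tau\rceil$ all lie in
$\{1,\dots,M\}$ and none is weak. These indices include every symbol that meets
symbol $k$ at the output. The genie also reveals the set of weak indices, at a cost
of at most $M\ln2$. Set $\sigma_k=r$ for flagged $k$, and $\sigma_k=1$ otherwise.

Bound the entropy of $A_k'$ with the uniform density on $[-1,1+\sqrt Pr^{-5}]$ for
weak $k$, and with the ${\cal N}(0,P)$ density for other $k$. Let $M_w$ and $M_f$ be
the numbers of weak and flagged indices. A weak index prevents at most five flags,
so $5M_w+M_f\ge M-2\lceil\tau\rceil$. Hence
\begin{align}
 I(X;\cG)&\le\tfrac34M\ln P-\Exp[5M_w+M_f]\ln r+O(M)\nonumber\\
 &\le0.73\,M\ln P+2\lceil\tau\rceil\ln r+O(M).\label{eq:cost}
\end{align}
It remains to keep the divergence term at $O(M)$.

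Let $A_l(t)=|h_lX(t-\tau_l)|$ for $l=0,1$. Let $\psi(t)$ be the phase of path $0$ minus
that of path $1$ under the input $X$. Between symbol transitions it equals
$\Theta_T(t)-\Theta_T(t-\tau)$ plus a constant. Set $e_l(t)=|h_l|r\xi_k$ if path $l$
carries a flagged symbol $k$ at time $t$, and $e_l(t)=0$ otherwise. Define
\begin{equation}\label{eq:par}
 y=r^{-2},\qquad d=r^{-18},\qquad \ell=r^{-14},\qquad
 f(\psi)=\frac{\sin\psi}{\sin^2\psi+y^2},
\end{equation}
and the rotations
\begin{equation}
 g_0=f(\psi)\frac{e_1+e_0\cos\psi}{A_0},\qquad
 g_1=-f(\psi)\frac{e_0+e_1\cos\psi}{A_1}.
\end{equation}
Both are set to zero when neither path carries a flagged symbol. Direct
calculation gives
\begin{equation}\label{eq:cancel}
 (e_0+jA_0g_0)e^{j\psi}+e_1+jA_1g_1
 =\big(1-f(\psi)\sin\psi\big)\big(e_0e^{j\psi}+e_1\big).
\end{equation}
So rotating the paths by $g_0$ and $g_1$ nearly cancels the amplitude errors, unless
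the paths are almost collinear.

The $g_l$ are not differentiable, so we use
$\bar g_l(t)=\frac1d\int_{t-d}^tg_l(s)\diff s$. Also, a shift of $\Theta_T$ reaches the
second path $\tau$ later, so exact rotations would accumulate. We let them leak away:
\begin{equation}\label{eq:leak}
 U(t)=\sum_{i\ge0}(1-\ell)^i(\bar g_0-\bar g_1)(t-i\tau),\qquad
 U_T=U_0+U,\qquad U_R=\bar g_0-U .
\end{equation}
Given $X$ and $\xi$, these processes are adapted. The shifts $(U,U_R)$ rotate path $0$
by $\bar g_0(t)$, and path $1$ by
$U(t-\tau)+U_R(t)=\bar g_1(t)+\ell U(t-\tau)$. Appendix~\ref{app:two} shows that
\begin{equation}\label{eq:control}
 \Exp\Big[\|\dot U\|^2+\|\dot U_R\|^2
 +\big\|S_X[\Theta_T,\Theta_R]-S_{X''}[\Theta_T+U,\Theta_R+U_R]\big\|^2\Big]=O(M).
\end{equation}
By~\eqref{eq:girsanov}, \eqref{eq:ramp} and~\eqref{eq:control}, the divergence term
in~\eqref{eq:genie} is $O(M)$. With~\eqref{eq:cost} this gives
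\begin{equation}\label{eq:up2}
 \C(P)\le0.73\ln P+O(1)\qquad\text{for }K=1.
\end{equation}

\section{Discussion}

Combining~\eqref{eq:low1}, \eqref{eq:low2}, \eqref{eq:up1} and~\eqref{eq:up2} gives the
main result.

\begin{theorem}\label{th:main}
Consider~\eqref{eq:model} with rectangular pulses, nonzero gains,
$\gamma_T,\gamma_R>0$ and $L=q\lceil P^\alpha\rceil$.
\begin{enumerate}
\item For all delays, $\overline\Pi\le3/4$. With two paths, $\overline\Pi\le0.73$. Both
bounds hold even if the receiver observes the whole waveform.
\item If the delays are rational and the number of paths is not two, then
$\underline\Pi\ge\min\{2\alpha,(1+\alpha)/2,3/4\}$.
\item If the delays are rational or some path is isolated, then
$\underline\Pi\ge\min\{\alpha,1/2\}$. This covers every two-path channel and almost
every set of delays.
\end{enumerate}
In particular, for rational delays and $\alpha\ge1/2$, the capacity pre-log equals
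$3/4$ if and only if the number of paths is not two.
\end{theorem}

A count explains the exception. In a long burst, $D+n_{K-1}-n_1$ output chips mix two
or more inputs. For $K\ge2$ this exceeds the number $D-1$ of phase differences, so
the magnitudes satisfy a relation that holds for all phases. Lemma~\ref{le:rigid}
says that such relations, seen at many values of the phases, fix nearly all
amplitudes. For $K=1$ each mixed chip has its own free phase difference, and there is
no surplus.

The transmit oscillator supplies these many values, and so its noise can be useful.
Let $K\ge2$, let the delays be rational, and let $\alpha=1/2$. The bias
$\delta\bar\chi$ is then $O(P^{-1/2})$, so $\hat a(\Delta)$ can replace~\eqref{eq:rich}.
The resulting receiver uses only the \emph{magnitudes} of the samples, and it achieves
the pre-log $3/4$. The proof also applies when $\gamma_R=0$.

Compare this with ideal oscillators, $\gamma_T=\gamma_R=0$, and integer delays. The
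noiseless output is then a constant $Z_k$ on each symbol interval. The sample
magnitudes keep their law if $Z_k$ is replaced by $|Z_k|$. They are thus degraded
outputs of a Gaussian channel with one real input per symbol, and the pre-log is at
most $1/2$. Hence, with three or more symbol-spaced paths and $\alpha=1/2$,
transmitter phase noise raises the pre-log of the magnitude-only receiver from at
most $1/2$ to $3/4$. Intersymbol interference is known to help direct
detection~\cite{Tasbihi}. There the variation within a symbol comes from the pulse
shape, whereas here it comes from the oscillator.

Several questions are not settled. We have not determined the exact two-path
pre-log, and we do not claim that $0.73$ is tight. For three or more paths with
irrational delays, we do not know whether $3/4$ is achievable. For $\alpha<1/2$ we
give no matching converse. Finally, the constants in Section~\ref{sec:lower} depend on
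the burst length and the gains, so the results do not show at what SNR the
asymptotic behavior sets in.

\section{Conclusions}

We have bounded the capacity of a multipath waveform channel with rectangular pulses
and Wiener phase noise at both ends. For rational delays on the sampling grid, and an
oversampling factor $q\lceil\SNR^\alpha\rceil$ with $\alpha\ge1/2$, the pre-log of the flat
channel is retained unless there are exactly two paths. With two paths a loss is
unavoidable for every receiver.

\appendices

\section{Proof of Lemma~\ref{le:rigid}}\label{app:rigid}

Let $K\ge2$, and let $E$ be the space of invisible vectors. The system~\eqref{eq:z}
splits into at most $n$ systems of the same form, one for each residue class modulo
$\gcd(n_1,\dots,n_K)$. So we may assume that this divisor is $1$. Then every integer
at least $n^2$ is a sum of numbers from $\{n_1,\dots,n_K\}$, with repetition allowed.

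Let $\FF$ be the field of ratios of real trigonometric polynomials in
$\theta_1,\dots,\theta_D$. Let $\FF_m$ be the subfield of elements that involve only
$\theta_m,\dots,\theta_D$. For $1\le p\le D$ put $w_{p,l}=z_{p+n_l}^\star h_lu_p$. We use
two facts.
\begin{itemize}
\item[(F1)] If $z_{p+n_l}$ contains a nonzero input other than $u_p$, then
$\Im w_{p,l}\ne0$ in $\FF$. Indeed, distinct inputs contribute distinct Fourier terms.
\item[(F2)] Let $n<i\le D$. Take two real-linear forms on $\mathbb C$ that do not
involve $\theta_{i-n}$ and are independent for almost all $\theta$. The ratio of their
values at $z_i$ depends on $\theta_{i-n}$. Indeed, $z_i$ traces a circle as
$\theta_{i-n}$ varies, while a constant ratio would confine it to a line.
\end{itemize}

\emph{Step 1: a relation among the magnitudes.}
For $\lambda\in\FF^{D+n}$ let $S_p=\sum_l\lambda_{p+n_l}w_{p,l}$. Under the motion
$(\varepsilon_p+j\phi_p)u_p$, the first-order changes of the $|z_i|^2$, weighted by
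$\lambda_i/2$, add up to $\sum_p(\varepsilon_p\Re S_p-\phi_p\Im S_p)$. Borrowing a term
from rigidity theory, call $\lambda$ a \emph{stress} if $\Im S_p=0$ for all $p$. Every
stress satisfies
\begin{equation}\label{eq:pair}
 \sum_p\varepsilon_p\Re S_p=0\qquad\text{for all }\varepsilon\in E.
\end{equation}

Write $n'=n_{K-1}$, and allow $\lambda_i\ne0$ only for $n_1<i\le D+n'$. Since $K\ge2$,
there are $D+n'-n_1\ge D$ unknowns. The $D$ equations are dependent, because
$\sum_pS_p=\sum_i\lambda_i|z_i|^2$ is real. So a nonzero stress exists.

Its \emph{tail} $c^0=(\lambda_{D+1},\dots,\lambda_{D+n'})$ is nonzero. Otherwise the last
nonzero entry would have an index $p$ with $n_1<p\le D$. The equation at $p$ would read
$\lambda_p\Im w_{p,0}=0$, contrary to (F1).

\emph{Step 2: a backward recursion.}
Take any tail $c\in\FF^{n'}$, and set $\lambda_i=0$ for $i>D+n'$. For
$p=D,D-1,\dots,n+1$, the equation $\Im S_p=0$ defines
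\begin{equation}\label{eq:rec}
 \lambda_p=-\frac{R_p}{\Im w_{p,0}},\qquad
 R_p=\sum_{l\ge1}\lambda_{p+n_l}\Im w_{p,l},
\end{equation}
and then
\begin{equation}\label{eq:mu}
 \mu_p(c):=\Re S_p=\sum_{l\ge1}\lambda_{p+n_l}\Re w_{p,l}
 -R_p\frac{\Re w_{p,0}}{\Im w_{p,0}} .
\end{equation}
By induction, $\lambda_p$ and $\mu_p$ are linear forms in $c$ with coefficients in
$\FF_{p-n}$. The coefficients of $R_p$, and of the sum in~\eqref{eq:mu}, lie in
$\FF_{p-n+1}$.

If $c\ne0$, then $\lambda$ cannot vanish at $n$ consecutive indices $p,\dots,p+n-1$ in
$(n,D]$. If it did, the equation at $p$ would give $\lambda_{p+n}\Im w_{p,K}=0$. As long
as $p+n\le D+n'$, the output $z_{p+n}$ also contains $u_{p+n-n'}$, so (F1) gives
$\lambda_{p+n}=0$. Repeating this with $p+1,p+2,\dots$ would give $c=0$.

\emph{Step 3: no cancellation.}
Let $c\in\FF_m^{n'}$ be nonzero, with $m\le D-n$. We claim that
\begin{equation}\label{eq:claim}
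 \mu_p(c)\text{ depends on }\theta_{p-n}\qquad\text{for }n<p\le m-n-n^2 .
\end{equation}

First let $n<p<m$, and suppose $\lambda_{p+n_l}\ne0$ for some $l\ge1$. We show that
$R_p\ne0$, and hence $\lambda_p\ne0$. Take the least such $l$ and put $i=p+n_l\le D$. If
$l=K$, then $R_p$ has a single term, which is nonzero by (F1). If $l<K$, then
by~\eqref{eq:rec}
\[
 R_p=-R_i\,\frac{\Im(z_i^\star h_lu_p)}{\Im(z_i^\star h_0u_i)}
 +\sum_{l'>l}\lambda_{p+n_{l'}}\Im w_{p,l'},\qquad R_i\ne0 .
\]
Since $i-n<p<m$, neither $R_i$ nor the last sum depends on $\theta_{i-n}$. The ratio
does, by (F2). So $R_p\ne0$.

By Step 2, $\lambda_i\ne0$ for some $i\in[m-n,m-1]$. Any $p$ as in~\eqref{eq:claim} has
$i-p\ge n^2$, so it is reached from $i$ by downward steps of sizes $n_l$. Thus
$R_p\ne0$. In~\eqref{eq:mu} only the last ratio can depend on $\theta_{p-n}$, and it does
by (F2). This proves~\eqref{eq:claim}.

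\emph{Step 4: counting.}
The tail $c^0$ may depend on all the phases, so~\eqref{eq:claim} cannot be applied to it
directly. For $n<p\le D$, let
\[
 \cN_p=\Big\{c\in\FF^{n'}:\ \sum_{i\ge p}\varepsilon_i\mu_i(c)=0
 \text{ for all }\varepsilon\in E\text{ with }
 \varepsilon_1=\dots=\varepsilon_{p-1}=0\Big\}.
\]
These subspaces increase with $p$. Each contains $c^0$, by~\eqref{eq:pair}. The
equations that define $\cN_p$ have coefficients in $\FF_{p-n}$, so $\cN_p$ contains a
nonzero vector with entries in $\FF_{p-n}$.

Let $g=n^2+2n$. Suppose some $\varepsilon\in E$ has its first nonzero entry at $p$, where
$n<p\le D-g$. Then $\cN_p\ne\cN_{p+g}$. Otherwise $\cN_p$ would contain a nonzero
$c\in\FF_m^{n'}$ with $m=p+g-n$. For this $c$, the function
\[
 \varepsilon_p\mu_p(c)=-\sum_{i>p}\varepsilon_i\mu_i(c)
\]
would not depend on $\theta_{p-n}$, contrary to~\eqref{eq:claim}.

The chain $(\cN_p)$ has at most $n$ strict inclusions, and each accounts for at most
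$g$ values of $p$. By Gaussian elimination, $\dim E$ equals the number of positions at
which a vector of $E$ can have its first nonzero entry. Therefore
$\dim E\le n+g+ng$.

\section{Proof of~\eqref{eq:control}}\label{app:two}

Condition on $X$, and average over $\xi$ and $\Theta_T$. When a path carries a flagged
symbol, both $A_0$ and $A_1$ are at least a constant times $\sqrt Pr^{-5}$. So all ratios
$e_l/A_{l'}$ are $O(\zeta)$, where $\zeta=r^6/\sqrt P=r^{-19}$.

We have $|f|\le1/y$, and both $f^2$ and $|f'|$ are at most $1/(\sin^2\psi+y^2)$.
Integrating over a period gives
\begin{equation}\label{eq:f}
 \int f^2=O(1/y),\qquad\int(f')^2=O(1/y^3),\qquad
 \int(1-f\sin\psi)^2=O(y).
\end{equation}
The first two bounds also hold for $f(\psi)\cos\psi$.

Let $P$ be so large that $d\le\tau/2$, and let $0\le s\le d$. Call $t$ \emph{ordinary} if
$[t-d,t]$ contains no point of $\mathbb Z\cup(\mathbb Z+\tau)$. The other times have
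measure $O(d)$ in every unit interval. Whenever both paths are active, $\psi(t)$ has a
bounded density modulo $2\pi$.

At ordinary times, $\psi(t)$ and $\psi(t-s)$ both contain the increment
$\Theta_T(t-d)-\Theta_T(t-\tau)$. This increment has variance at least $\gamma_T^2\tau/2$
and is independent of their other terms. So the density of $\psi(t)$ modulo $2\pi$ is
still bounded given $\psi(t)-\psi(t-s)$, a difference with variance $O(d)$.
Using~\eqref{eq:f} and $\int|f(\psi+v)-f(\psi)|^2\diff\psi\le v^2\int(f')^2$, we get
\begin{equation}\label{eq:g}
 |g_l(t)|=O(\zeta/y),\qquad\Exp\,g_l(t)^2=O(\zeta^2/y),\qquad
 \Exp|g_l(t)-g_l(t-s)|^2=O(\zeta^2d/y^3).
\end{equation}
The last bound is for ordinary $t$. At other times we use the second one. It follows
that, over any unit interval,
\begin{equation}\label{eq:gbar}
 \int\Exp|\bar g_l-g_l|^2=O\Big(\frac{\zeta^2d}{y^3}\Big),\qquad
 \int\Exp|\dot{\bar g}_l|^2=O\Big(\frac{\zeta^2}{d\,y^3}\Big),
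\end{equation}
where we used $\dot{\bar g}_l(t)=(g_l(t)-g_l(t-d))/d$.

Next write $w=\bar g_0-\bar g_1=\sum_k\xi_kw_k$. The process $w_k$ does not depend on $\xi$,
and it vanishes outside $[k-1,k+\tau+1]$. So each $\xi_k$ enters only $O(1)$ terms of the
sum in~\eqref{eq:leak}. The $\xi_k$ are orthogonal, and the Cauchy--Schwarz inequality
gives
\[
 \Exp\,U(t)^2\le O(1)\sum_{i\ge0}(1-\ell)^{2i}\,\Exp\,w(t-i\tau)^2 .
\]
The same holds with $\dot U$ and $\dot w$. Also $\ell|U|\le\sup|w|$. Therefore
\begin{equation}\label{eq:U}
 \ell|U(t)|=O(\zeta/y),\qquad\Exp\,U(t)^2=O\Big(\frac{\zeta^2}{\ell y}\Big),\qquad
 \Exp\big[\|\dot U\|^2+\|\dot U_R\|^2\big]=O\Big(\frac{M\zeta^2}{\ell d\,y^3}\Big).
\end{equation}
By~\eqref{eq:par}, $\zeta^2/(\ell dy^3)=r^{-38+14+18+6}=1$. This bounds the first two terms
of~\eqref{eq:control}.

For the third term, both paths are rotated by angles of size $O(\zeta/y)$. Expand the
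two exponentials to first order and use~\eqref{eq:cancel}. At time $t$, the noiseless
outputs differ by at most a constant times
\[
 (|e_0|+|e_1|)\,|1-f(\psi)\sin\psi|+\sum_{l=0}^1A_l|\bar g_l-g_l|
 +A_1\ell|U(t-\tau)|+(A_0+A_1)\frac{\zeta^2}{y^2}+\frac{r\zeta}y .
\]
Square these five terms, integrate over time, and average over $X$ as well. Each $A_l$
is constant on the unit intervals of a partition, and $\Exp\|A_l\|^2=O(MP)$.
By~\eqref{eq:f}, \eqref{eq:gbar} and~\eqref{eq:U}, the five contributions are $O(M)$ times
\[
 r^2y=1,\qquad\frac{P\zeta^2d}{y^3}=1,\qquad\frac{P\zeta^2\ell}y=1,\qquad
 \frac{P\zeta^4}{y^4}=r^{-18},\qquad\frac{r^2\zeta^2}{y^2}=r^{-32},
\]
respectively, since $P=r^{50}$. This proves~\eqref{eq:control}.

\begin{thebibliography}{99}

\bibitem{Gimlett}
J.~L. Gimlett and N.~K. Cheung, ``Effects of phase-to-intensity noise conversion by
multiple reflections on gigabit-per-second DFB laser transmission systems,''
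\emph{J. Lightw. Technol.}, vol.~7, no.~6, 1989.

\bibitem{Shieh}
W.~Shieh and K.-P. Ho, ``Equalization-enhanced phase noise for coherent-detection
systems using electronic digital signal processing,'' \emph{Opt. Express}, vol.~16,
no.~20, pp.~15718--15727, 2008.

\bibitem{Lapidoth}
A.~Lapidoth, ``On phase noise channels at high SNR,'' in \emph{IEEE Inf. Theory
Workshop}, 2002.

\bibitem{Ghozlan}
H.~Ghozlan and G.~Kramer, ``Models and information rates for Wiener phase noise
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp.~2376--2393, 2017.

\bibitem{Rini}
L.~Barletta and S.~Rini, ``On the capacity of the oversampled Wiener phase noise
channel,'' arXiv:2001.07485, 2020.

\bibitem{BK}
L.~Barletta and G.~Kramer, ``Lower bound on the capacity of continuous-time Wiener
phase noise channels,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2015, arXiv:1503.03223.

\bibitem{Yang}
S.~Yang and S.~Shamai (Shitz), ``On the multiplexing gain of discrete-time MIMO phase
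noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.

\bibitem{Jager}
A.~J\"ager and G.~Kramer, ``Feedforward phase noise compensation for intersymbol
interference channels,'' arXiv:2604.18391, 2026.

\bibitem{Jacod}
J.~Jacod, Y.~Li, P.~A. Mykland, M.~Podolskij, and M.~Vetter, ``Microstructure noise in
the continuous case: The pre-averaging approach,'' \emph{Stochastic Process. Appl.},
vol.~119, no.~7, 2009.

\bibitem{Lehec}
J.~Lehec, ``Representation formula for the entropy and functional inequalities,''
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, 2013, arXiv:1006.3028.

\bibitem{Tasbihi}
A.~Tasbihi and F.~R. Kschischang, ``Direct detection under Tukey signalling,''
arXiv:2105.12802, 2021.

\end{thebibliography}

\end{document}
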